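# Sharp Sampling Error of the Optimal Value in Distributionally Robust Shortfall Risk Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo and Xu bounded the error in the optimal value of a distributionally robust shortfall risk problem by the Kantorovich distance between the true and the approximate ambiguity sets. With $N$ samples in dimension $k\ge3$, this gives confidence intervals of width $N^{-1/k}$. We keep their setting, in which the support is compact and the cost is convex in an $n$-dimensional decision and Lipschitz in the random vector. For a single distribution, for the mixtures of a fixed number of distributions, and for Kantorovich neighbourhoods of these, we bound the sampling error of the optimal value by a multiple of $\sqrt{m/N}\,w_m$. Here $m=\min\{n,N\}$, and $w_m$ is the worst-case mean Kantorovich error of an empirical distribution of size $m$. On a cube of dimension $k\ge3$ the rate is $\min\{n^{1/2-1/k}N^{-1/2},N^{-1/k}\}$. For every piecewise affine loss function and every compact support, no estimator has a better worst-case rate over this class of problems. For smooth loss functions with positive curvature and a single distribution, we obtain a second rate, which is optimal on cubes of dimension $k\ge3$.

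**keywords** shortfall risk, Kantorovich metric, quantitative convergence, confidence interval, minimax lower bound, majorizing measures

## 1 Introduction

The utility-based shortfall risk of Föllmer and Schied [10] is the least capital that brings the expected penalty of a position down to a prescribed level. Given a loss function $l$, a level $\lambda$ and a cost $c(x,\xi)$, the risk of a decision $x\in X\subset\mathbb R^n$ under a distribution $P$ on $\Xi$ is
$$\rho(x,P):=\inf\{t\in\mathbb R:\ \mathbb E_P[l(c(x,\xi)-t)]\le\lambda\}.$$
A decision maker who only knows that $P$ belongs to an ambiguity set $\mathcal P$ minimizes the distributionally robust shortfall risk (DRSR):
$$\text{(DRSRP)}\qquad \vartheta(\mathcal P):=\inf_{x\in X}\ \sup_{P\in\mathcal P}\rho(x,P).$$
In practice the intended set $\mathcal P^*$ is replaced by a set $\mathcal P_N$ built from $N$ samples, and one needs to know how far the optimal value moves.

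The main theorem of Guo and Xu [14, Theorem 4.2] gives, for large $N$,
$$|\vartheta(\mathcal P_N)-\vartheta(\mathcal P^*)|\le \mathrm{const}\cdot\mathbb H_K(\mathcal P_N,\mathcal P^*).\tag{1.1}$$
Here $\mathbb H_K$ is the Hausdorff distance induced by the Kantorovich metric, and the constant involves a Slater margin and the diameter of the decision set. For Kantorovich balls and mixtures on $\Xi\subset\mathbb R^k$, $k\ge3$, their confidence intervals have width of order $N^{-1/k}$ [14, Corollary 4.1].

Other work reaches the rate $N^{-1/2}$ with constants that depend on further structure. Prashanth and Bhat [20] and Gupte et al. [15] estimate the risk of one position when the slope of $l$ is bounded away from zero. Bartl and Tangpi [2] treat costs affine in $x$, with constants depending on $n$ and on the diameter of $X$. Guarantees for Kantorovich balls in terms of the complexity of the cost class appear in [11, 17, 24]. Closest to our upper bound, Guigues et al. [13] bound the error in the optimal value of a convex stochastic program through its subgradients and the geometry of $X$, neither of which is controlled in the setting of [14].

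Regarding lower bounds, [13] gives one of order $N^{-1/2}$. Niles-Weed and Rigollet [18] obtain $(N\ln N)^{-1/k}$ for estimating a Kantorovich distance, which is a particular optimal value. Yang and Yuan [26] characterize the minimax regret of decisions in linear problems, which is a different quantity from the error of the value. We know of no earlier result that determines the error under the hypotheses of [14] jointly in $n$, $N$ and $\Xi$.

Let $P_m$ denote the empirical distribution of $m$ independent samples from $P$, and define
$$w_m:=\sup_{P\in\mathscr P(\Xi)}\mathbb E\,\mathsf{dl}_K(P_m,P),\qquad \mathcal E_{n,N}:=\sqrt{\frac mN}\;w_m\quad\text{with } m=\min\{n,N\}.\tag{1.2}$$
For $\Xi=[0,1]^k$, the known orders of $w_m$ [1, 4, 9] give, with constants depending on $k$,
$$\mathcal E_{n,N}\asymp\begin{cases}N^{-1/2},&k=1,\\ \sqrt{\ln(1+\min\{n,N\})/N},&k=2,\\ \min\{n^{1/2-1/k}N^{-1/2},\,N^{-1/k}\},&k\ge3.\end{cases}\tag{1.3}$$
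Our results hold for compact $\Xi$, bounded convex $X$, and costs that are convex in $x$ and Lipschitz in $\xi$.

- We prove (1.1) for all pairs of ambiguity sets, with a constant independent of $X$. For sampled mixtures and their Kantorovich neighbourhoods, we replace the sampling term $w_N$ that (1.1) produces by $\mathcal E_{n,N}$ (Theorem 4.1). Thus the Kantorovich rate applies only until $N$ reaches $n$. No Lipschitz condition in $x$ is needed, and no logarithm is lost.
- For every piecewise affine $l$ and every compact $\Xi$, no estimator beats $\mathcal E_{n,N}$ in the worst case over problems and distributions (Theorem 4.2). For affine $l$, the two bounds differ by an absolute constant.
- For smooth $l$ with $l''>0$ and a single distribution, the bound improves to $N^{-1/2}+\min\{n/N,\mathcal E_{n,N}\}$. This is optimal on $[0,1]^k$ for $k\ge3$ (Theorem 4.3).

All results concern optimal values. We make no claim about the out-of-sample risk of the minimizers.

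We write $Pf$ for $\mathbb E_P[f]$, $c_x$ for $c(x,\cdot)$ and $\vartheta(P)$ for $\vartheta(\{P\})$. The set of Borel probability measures on $\Xi$ is $\mathscr P(\Xi)$, the set of 1-Lipschitz functions is $\mathscr L$, and $\mathsf{dl}_K(P,Q):=\sup_{f\in\mathscr L}(Pf-Qf)$. For $T\subset\mathbb R^m$, let $h_T(z):=\sup_{x\in T}\langle x,z\rangle$. The vector $\epsilon$ has independent uniform signs as entries, $g$ is a standard Gaussian vector, and $\mathrm{TV}$ is the total variation distance, with values in $[0,1]$. The letter $C$ denotes absolute constants that may change between occurrences. The inequalities of Hoeffding, McDiarmid, Efron–Stein and Pinsker are used in their standard forms [5].

## 2 Properties of DRSR

The following assumption is implied by those of [14, Theorem 4.2] and is in force throughout.

**Assumption 2.1**

*(a) $X\subset\mathbb R^n$ is nonempty, bounded and convex, and $(\Xi,d)$ is a compact metric space of diameter $D>0$.*

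*(b) $l:\mathbb R\to\mathbb R$ is convex, nondecreasing and non-constant, and $\lambda$ is interior to its range.*

*(c) $c(\cdot,\xi)$ is finite and convex on $X$ for each $\xi$, and each $c_x$ is $\kappa$-Lipschitz, where $\kappa>0$.*

Let $z_\lambda$ be the unique solution of $l(z)=\lambda$, and put
$$L:=l'_+(z_\lambda+\kappa D),\qquad \sigma:=\sup_{u>0}\frac{\lambda-l(z_\lambda-u)}{u+\kappa D}\in(0,L],\qquad \Lambda:=\frac{L\kappa}{\sigma}.$$
For affine $l$ we have $\Lambda=\kappa$.

The function $\psi(t):=P\,l(c_x-t)$ is convex and nonincreasing. It exceeds $\lambda$ for $t<\min c_x-z_\lambda$ and is below $\lambda$ for $t>\max c_x-z_\lambda$. Hence $\rho(x,P)$ is the unique solution of $\psi(t)=\lambda$, and
$$\min c_x\le\rho(x,P)+z_\lambda\le\max c_x.\tag{2.1}$$
In particular $\vartheta(\mathcal P)$ is finite, and it depends on $l$ only through $[z_\lambda-\kappa D,z_\lambda+\kappa D]$. Up to and including Theorem 4.1, we therefore continue $l$ affinely to the right of this interval, so that it is $L$-Lipschitz. Define
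$$V_{\mathcal P}(t):=\inf_{x\in X}\sup_{P\in\mathcal P}P\,l(c_x-t).$$

**Proposition 2.1** *For every nonempty $\mathcal P\subset\mathscr P(\Xi)$, we have $V_{\mathcal P}(t)\le\lambda$ whenever $t\ge\vartheta(\mathcal P)$, and*
$$\vartheta(\mathcal P)\le t+\sigma^{-1}[V_{\mathcal P}(t)-\lambda]_+\quad\text{for all }t\in\mathbb R.\tag{2.2}$$

**Proof.** The first claim is clear for $t>\vartheta(\mathcal P)$, and $V_{\mathcal P}$ is $L$-Lipschitz. For the second, fix $x$ and $P$ and write $\rho=\rho(x,P)$. By (2.1), $\psi(\rho+\kappa D+u)\le l(z_\lambda-u)$ for $u>0$. For $t<\rho$, convexity then gives
$$\frac{\psi(t)-\lambda}{\rho-t}\ge\frac{\lambda-l(z_\lambda-u)}{u+\kappa D}.$$
So $\rho\le t+\sigma^{-1}[\psi(t)-\lambda]_+$ for every $t$. Take the supremum over $P$ and the infimum over $x$. □

## 3 Sampling under the Kantorovich metric

This section develops the tools for Section 4. None of them involves $l$.

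### 3.1 The mean Kantorovich error

For $s=(s_0,\dots,s_m)\in\Xi^{m+1}$, with repetitions allowed, let
$$T(s):=\{(f(s_i)-f(s_0))_{i=1}^m:\ f\in\mathscr L\},\qquad R_m:=\max_s\ \mathbb E\,h_{T(s)}(\epsilon).$$
Lipschitz functions extend from subsets with the same constant. Hence $T(s)$ is the symmetric polytope defined by $|x_i-x_j|\le d(s_i,s_j)$ for $0\le i,j\le m$, where $x_0:=0$. We call a random vector *unconditional* if its law is invariant under sign changes of the coordinates.

**Lemma 3.1** *For all $m,N\ge1$ the following hold.*

*(i) $\frac12mw_m\le R_m\le2e\,mw_m$.*

*(ii) $\mathbb E\,h_{T(s)}(S)\le3R_m(\mathbb E\|S\|^2/m)^{1/2}$ for every $s$ and every unconditional $S\in\mathbb R^m$.*

*(iii) If $\Xi$ contains $m+1$ points at mutual distances at least $\eta$, then $R_m\ge m\eta/2$.*

*(iv) If $Q$ is supported on at most $m$ points, then $\mathbb E\,\mathsf{dl}_K(Q_N,Q)\le6R_m/\sqrt{mN}$.*

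**Proof.** Fix $s$. The function $\Phi(y):=\mathbb E\,h_{T(s)}(\epsilon_1y_1,\dots,\epsilon_my_m)$ is convex and even in each coordinate, so it is nondecreasing in each $|y_i|$. By Jensen's inequality, every unconditional $S$ satisfies
$$\mathbb E\,h_{T(s)}(S)=\mathbb E\,\Phi(S)\ge\Phi(\mathbb E|S_1|,\dots,\mathbb E|S_m|).\tag{3.1}$$

Part (i). The first inequality is symmetrization. For the second, draw $I_1,\dots,I_m$ independently and uniformly from $\{1,\dots,m\}$. Put $(\xi^j,\tilde\xi^j)=(s_{I_j},s_0)$ if $\epsilon_j=1$, and $(s_0,s_{I_j})$ otherwise. Each of the two sequences is an iid sample, and they have the same law. The distance between their empirical distributions is $h_{T(s)}(S)/m$, where $S_i=\sum_{j:I_j=i}\epsilon_j$. Thus $\mathbb E\,h_{T(s)}(S)\le2mw_m$. Since $\mathbb E|S_i|\ge(1-1/m)^{m-1}\ge1/e$, the claim follows from (3.1).

Part (ii). By homogeneity it suffices to show $\Phi(y)\le3R_m$ when $\|y\|^2=m$. List each $s_i$ exactly $\lceil y_i^2\rceil$ times and give every entry an independent sign. Let $S'_i$ be the sum of the signs attached to the index $i$. The list has at most $2m$ entries, so splitting it in two gives $\mathbb E\,h_{T(s)}(S')\le2R_m$. Khintchine's inequality gives $\mathbb E|S'_i|\ge|y_i|/\sqrt2$. By (3.1), $\Phi(y)\le2\sqrt2R_m$.

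Part (iii). For these points, $T(s)$ contains $[-\eta/2,\eta/2]^m$.

Part (iv). Symmetrize, and let $S_i$ be the sum of the signs of the samples at the $i$th atom. Then $\mathbb E\|S\|^2=N$, and (ii) applies. □

By (i), $\mathcal E_{n,N}$ equals $R_m/\sqrt{mN}$ up to absolute constants, where $m=\min\{n,N\}$. Applying (ii) in $\mathbb R^N$ to $(\epsilon_1,\dots,\epsilon_m,0,\dots,0)$ shows that $\mathcal E_{n,N}\le Cw_N$ on every $\Xi$.

### 3.2 Bias of a sampled convex program

As in [6, 13], we pass to affine minorants of the integrand. These need be neither bounded nor Lipschitz in $\xi$. We repair this by clipping them against a step function on $n$ cells.

We use one standard bound. If $\mathcal H$ is a linear space of functions of dimension at most $j$, and $b>0$, then
$$\mathbb E\sup_{\phi\in\mathcal H}\big|(Q_N-Q)\min\{[\phi]_+,b\}\big|\le Cb\sqrt{j/N}.\tag{3.2}$$
This is the entropy bound for VC-subgraph classes [23, Lemmas 2.6.15 and 2.6.18, Theorems 2.6.7 and 2.14.1].

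**Proposition 3.1** *Let $Y\subset\mathbb R^{n+1}$ be nonempty, bounded and convex. Let $f:Y\times\Xi\to\mathbb R$ be convex in $y$ and 1-Lipschitz in $\xi$, and put $v(P):=\inf_{y\in Y}Pf(y,\cdot)$. There is an absolute constant $C_1$ such that, for all $P^1,\dots,P^J\in\mathscr P(\Xi)$ and all probability vectors $\omega$,*
$$\mathbb E\,v\Big(\sum_j\omega_jP^j_N\Big)\ge v\Big(\sum_j\omega_jP^j\Big)-C_1\mathcal E_{n,N}.$$

**Proof.** Write $P=\sum_j\omega_jP^j$ and $\hat P=\sum_j\omega_jP_N^j$, and discard zero weights. The functional $v$ is 1-Lipschitz for $\mathsf{dl}_K$, which settles the case $n\ge N$. Let $n<N$. Rounding to an arbitrarily fine finite net changes $v(P)$ and $v(\hat P)$ arbitrarily little. So we may assume that $P$ has finite support $\Xi_0$.

For $\xi\in\Xi_0$, let $F_\xi$ equal $P(\{\xi\})f(\cdot,\xi)$ on $Y$ and $+\infty$ elsewhere. These proper convex functions have the same domain. The conjugate of their sum is therefore the infimal convolution of their conjugates, and the infimum is attained [21, Theorem 16.4]. Thus there are vectors $p_\xi$ with $\sum_\xi p_\xi=0$ and $\sum_\xi F^*_\xi(p_\xi)=-v(P)$. The functions $\ell(y,\xi):=(\langle p_\xi,y\rangle-F^*_\xi(p_\xi))/P(\{\xi\})$ are affine in $y$ and satisfy
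$$\ell\le f\ \text{ on }Y\times\Xi_0,\qquad P\ell(y,\cdot)=v(P)\ \text{ for all }y.$$

Put $\eta=3R_n/n$. By Lemma 3.1(iii), a maximal $\eta$-separated subset of $\Xi$ has at most $n$ points. Let $\pi$ be a nearest point map onto it, and define
$$f^\flat(y,\xi):=f(y,\pi(\xi))-\eta,\qquad f^\sharp:=\min\{[\ell-f^\flat]_+,\,2\eta\}.$$
Since $f^\flat\le f\le f^\flat+2\eta$ and $\ell\le f$, we have
$$\ell\le\max\{\ell,f^\flat\}=f^\flat+f^\sharp\le f.$$
Consequently, for every $y\in Y$,
$$\hat Pf(y,\cdot)\ge v(P)-\sum_j\omega_j\Big(\mathsf{dl}_K(\pi_\#P^j_N,\pi_\#P^j)+\sup_{y'\in Y}\big|(P_N^j-P^j)f^\sharp(y',\cdot)\big|\Big).$$
By Lemma 3.1(iv), the first term in the parentheses has mean at most $6R_n/\sqrt{nN}$. The functions $\ell(y,\cdot)-f^\flat(y,\cdot)$ all lie in one linear space of dimension at most $(n+2)+n$. By (3.2), the second term has mean at most $C\eta\sqrt{n/N}=3CR_n/\sqrt{nN}$. Lemma 3.1(i) completes the proof. □

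### 3.3 Thinning a feasible set

For the lower bound we need a feasible set whose support function differs greatly under two priors that the data cannot separate. The construction is a random tree code, as in the soft covering arguments of Wyner [25] and Cuff [8]. Its branching is adapted to Talagrand's partitions.

An increasing sequence $(\mathcal A_i)_{i\ge0}$ of partitions of a finite set $T\subset\mathbb R^m$ is *admissible* if $\mathcal A_0=\{T\}$ and $|\mathcal A_i|\le2^{2^i}$. Let $A_i(x)$ be the cell containing $x$. The infimum of $\max_x\sum_i2^{i/2}\operatorname{diam}A_i(x)$ over admissible sequences is denoted by $\gamma_2(T)$. The generic chaining bound and the majorizing measure theorem [22, Chapter 2] state that
$$\mathbb E\,h_T(\epsilon)\le C\gamma_2(T),\qquad\gamma_2(T)\le C\,\mathbb E\,h_T(g).\tag{3.3}$$

Let $\mu$ be the uniform distribution on $\{-1,1\}^m$. Given $z$ in this cube and $q\in(0,1)$, form $\tilde z$ by keeping each coordinate independently with probability $q$ and setting it to zero otherwise. If $z$ has law $\nu$, we write $\nu^q$ for the law of $\tilde z$. Under $\mu$, two conditionally independent copies of $z$ given $\tilde z$ are $q$-correlated. The small-set expansion theorem [19, Section 9.5] therefore says that, for every subset $B$ of the cube,
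$$\mathbb E_\mu\big[\mu(B\mid\tilde z)^2\big]\le\mu(B)^{2/(1+q)}\le\mu(B)^{2-2q}.\tag{3.4}$$

**Proposition 3.2** *Let $T\subset\mathbb R^m$ be nonempty and compact, let $W\subset\{-1,1\}^m$, and let $q=2^{-p}$ for an integer $p\ge1$. There are a nonempty finite set $T'\subset T$ and a distribution $\nu$ on $\{-1,1\}^m$ such that*

*(i) $h_{T'}=h_T$ on the support of $\nu$;*

*(ii) $\mathbb E\,h_{T'}(\epsilon)\le C\big(\operatorname{diam}T+\sqrt q\ \mathbb E\,h_T(g)\big)$;*

*(iii) $\mathrm{TV}(\nu^q,\mu^q)+\nu(W)\le0.02+\mu(W)$.*

**Proof.** For each sign vector $z$, choose a maximizer $x(z)$ of $\langle\cdot,z\rangle$ on $T$, and replace $T$ by the finite set of these maximizers. Take an admissible sequence that attains $\gamma_2(T)$ up to a factor of two. We may assume that $\mathcal A_{H+p}$ consists of singletons for some $H\ge1$. For $1\le j\le H$, let $\mathcal B_j$ be the partition of the cube obtained by pulling back $\mathcal A_{j+p}$ under $z\mapsto x(z)$. Let $\mathcal B_0$ be the trivial partition.

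Put $n_0=1$ and $n_j=2^{2^{j+3}}$. Consider the tree of height $H$ in which each node at depth $j-1$ has $n_j/n_{j-1}$ children. Label the root by the whole cube. If a node at depth $j-1$ has label $B$, label its children independently, choosing $B'\in\mathcal B_j$ with probability $\mu(B'\mid B)$. Let $\nu$ be the average of $\mu(\cdot\mid B_v)$ over the leaves $v$, where $B_v$ is the label of $v$. The map $x(\cdot)$ is constant on each $B_v$. Let $T'$ be the set of these values. Then (i) holds for every labelling.

For each $j\ge1$, the set $T'$ meets at most $n_j$ cells of $\mathcal A_{j+p}$. We obtain an admissible sequence for $T'$ by using the trivial partition at levels $0,\dots,3$ and the trace of $\mathcal A_{j+p}$ at level $j+3$. Hence
$$\gamma_2(T')\le8\operatorname{diam}T+2\cdot2^{(3-p)/2}\gamma_2(T).$$
By (3.3), (ii) also holds for every labelling.

For (iii), let $\varphi_B(\tilde z):=\mu(B\mid\tilde z)/\mu(B)$. The density of $\nu^q$ with respect to $\mu^q$ is $\varphi=n_H^{-1}\sum_v\varphi_{B_v}$. Take two leaves whose last common ancestor is at depth $j$. This ancestor has label $B\in\mathcal B_j$ with probability $\mu(B)$. Given that label, the densities of the two leaves are independent and both have mean $\varphi_B$. Their expected inner product in $L^2(\mu^q)$ is therefore $1$ if $j=0$. For $j\ge1$, by (3.4) and concavity, it is
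$$\sum_{B\in\mathcal B_j}\mu(B)\|\varphi_B\|^2\le\sum_{B\in\mathcal B_j}\mu(B)^{1-2q}\le|\mathcal B_j|^{2q}\le2^{2^{j+1}}.$$
At most a fraction $1/n_j$ of the ordered pairs of leaves have their last common ancestor at depth $j$. Thus
$$\mathbb E\|\varphi-1\|^2\le\sum_{j\ge1}2^{2^{j+1}-2^{j+3}}\le2^{-11},$$
and so $\mathbb E\,\mathrm{TV}(\nu^q,\mu^q)\le\frac12\,2^{-11/2}<0.02$. Also $\mathbb E\,\nu(W)=\mu(W)$. Some labelling therefore satisfies (iii). □

## 4 Approximation of (DRSRP)

For $r\ge0$ and $P^1,\dots,P^J\in\mathscr P(\Xi)$, define
$$\mathcal M_r(P^1,\dots,P^J):=\{Q\in\mathscr P(\Xi):\ \mathsf{dl}_K(Q,P)\le r\text{ for some }P\in\operatorname{conv}\{P^1,\dots,P^J\}\}.$$
This family includes single distributions, Kantorovich balls and sets of mixtures. Suppose that $N$ samples are drawn from each $P^j$, all independently. For $\delta\in(0,1)$, put
$$\Delta:=(C_1+1)\,\mathcal E_{n,N}+D\sqrt{\frac{\ln((J+1)/\delta)}{2N}}.$$

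**Theorem 4.1 (Error of the optimal value)** *Under Assumption 2.1, the following hold.*

*(i) For all nonempty $\mathcal P,\mathcal Q\subset\mathscr P(\Xi)$, we have $|\vartheta(\mathcal P)-\vartheta(\mathcal Q)|\le\Lambda\,\mathbb H_K(\mathcal P,\mathcal Q)$.*

*(ii) Fix $r\ge0$ and $N\ge1$. Let $\mathcal P^*=\mathcal M_r(P^1,\dots,P^J)$ and $\hat{\mathcal P}_N=\mathcal M_r(P^1_N,\dots,P^J_N)$. With probability at least $1-\delta$,*
$$|\vartheta(\hat{\mathcal P}_N)-\vartheta(\mathcal P^*)|\le\Lambda\Delta.\tag{4.1}$$
*On the same event, every nonempty ambiguity set $\mathcal P_N$ satisfies*
$$|\vartheta(\mathcal P_N)-\vartheta(\mathcal P^*)|\le\Lambda\big(\mathbb H_K(\mathcal P_N,\hat{\mathcal P}_N)+\Delta\big).\tag{4.2}$$

**Proof.** Put $K=L\kappa$, so that each function $l(c_x-t)$ is $K$-Lipschitz.

Part (i). We have $V_{\mathcal Q}\le V_{\mathcal P}+K\,\mathbb H_K(\mathcal P,\mathcal Q)$. Apply (2.2) to $\mathcal Q$ at $t=\vartheta(\mathcal P)$, and then exchange the two sets.

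Part (ii). Strong duality for Kantorovich balls [12, Theorem 1] gives, for $K$-Lipschitz $\phi$,
$$\sup_{\mathsf{dl}_K(Q,P)\le r}Q\phi=\inf_{0\le u\le K}\Big\{ur+P\max_{\zeta\in\Xi}[\phi(\zeta)-u\,d(\zeta,\cdot)]\Big\}.$$
The inner maximum equals $\phi$ for $u\ge K$. This justifies the restriction to $u\le K$ and covers $r=0$. On $Y=X\times[0,K]$, define
$$f_t((x,u),\xi):=ur+\max_{\zeta\in\Xi}\,[l(c(x,\zeta)-t)-u\,d(\zeta,\xi)].$$
This function is convex in $y=(x,u)$ and $K$-Lipschitz in $\xi$. By duality, $V_{\mathcal P^*}(t)=\inf_x\sup_\omega\inf_u\sum_j\omega_jP^jf_t$. The minimax theorem for finitely many convex functions then yields
$$V_{\mathcal P^*}(t)=\inf_{y\in Y}\max_jP^jf_t(y,\cdot)=\max_\omega\inf_{y\in Y}\sum_j\omega_jP^jf_t(y,\cdot).\tag{4.3}$$
The same identities hold for $\hat{\mathcal P}_N$ with $P^j_N$ in place of $P^j$. Write $\vartheta^*=\vartheta(\mathcal P^*)$.

First take $t=\vartheta^*$. By (4.3) and Proposition 2.1, some deterministic $y$ has $\max_jP^jf_t(y,\cdot)\le\lambda+K\mathcal E_{n,N}$. The oscillation of $f_t(y,\cdot)$ is at most $KD$. By Hoeffding's inequality, $V_{\hat{\mathcal P}_N}(t)\le\lambda+K\Delta$ outside an event of probability at most $J\delta/(J+1)$. Then (2.2) gives $\vartheta(\hat{\mathcal P}_N)\le\vartheta^*+\Lambda\Delta$.

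Next take $t=\vartheta^*-\Lambda\Delta$. By (2.2), $V_{\mathcal P^*}(t)\ge\lambda+K\Delta$. Fix a maximizing $\omega$ in (4.3), and let
$$Z:=\inf_{y\in Y}\sum_j\omega_jP_N^jf_t(y,\cdot)\le V_{\hat{\mathcal P}_N}(t).$$
Proposition 3.1, applied to $f_t/K$, gives $\mathbb EZ\ge\lambda+K\Delta-KC_1\mathcal E_{n,N}$. Changing one sample from $P^j$ changes $Z$ by at most $\omega_jKD/N$. By McDiarmid's inequality, $Z\ge\lambda+K\mathcal E_{n,N}>\lambda$ outside an event of probability at most $\delta/(J+1)$. Proposition 2.1 then gives $\vartheta(\hat{\mathcal P}_N)>t$.

This proves (4.1). Inequality (4.2) follows from it and Part (i). □

In contrast with (1.1), the distance in (4.2) is between two observable sets. We obtain new intervals in all three cases of [14, Corollary 4.1].

**Corollary 4.1** *Under Assumption 2.1, in each case below we have $|\vartheta(\mathcal P_N)-\vartheta(\mathcal P^*)|\le\Lambda\Theta$ with probability at least $1-\delta$.*

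*(i) $\mathcal P^*=\{P\}$, the samples are rounded to $M$ points with covering radius $\beta_M$, and $\mathcal P_N$ is a ball of radius $r$ on these points around the rounded empirical distribution, for one of the $\phi$-divergences listed in [14, Section 3.2]. Here $\Theta=\beta_M+\frac D2\max\{2\sqrt r,r\}+\Delta$.*

*(ii) $\mathcal P^*=\{P\}$ and $\mathcal P_N=\mathcal M_r(P_N)$ for any $r\ge0$. Here $\Theta=r+\Delta$.*

*(iii) $\mathcal P^*$ and $\mathcal P_N$ are the convex hulls of the $P^j$ and of the $P^j_N$. Here $\Theta=\Delta$.*

**Proof.** Apply (4.2) with radius zero in $\mathcal P^*$ and $\hat{\mathcal P}_N$. In case (i), [14, Lemma 3.1] bounds the $\ell_1$ radius of the ball by $\max\{2\sqrt r,r\}$, and $\mathsf{dl}_K$ is at most $D/2$ times the $\ell_1$ distance. □

The sampling term in (i) no longer depends on $M$. The ball in (ii) need not contain $P$, so its radius may be as small as $\mathcal E_{n,N}$ or smaller.

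We now turn to optimality. Let $l$ be piecewise affine, with one-sided slopes $0<\alpha\le\beta$ at $z_\lambda$. Choose $\theta\in(0,\infty]$ such that $l$ is affine on $(z_\lambda-\theta,z_\lambda]$ and on $[z_\lambda,z_\lambda+\theta)$, and put $\kappa_0:=\min\{\kappa,\theta/D\}$.

**Theorem 4.2 (Optimality on every support)** *Let $l$ be piecewise affine and satisfy Assumption 2.1(b). For every compact metric space $\Xi$ with $D>0$, every $\kappa>0$ and all $n,N\ge1$, there are a polytope $X\subset\mathbb R^n$ and a cost $c$ satisfying Assumption 2.1 such that every estimator $\tilde\vartheta$ based on $N$ iid samples obeys*
$$\sup_{P\in\mathscr P(\Xi)}\operatorname{Prob}\Big(|\tilde\vartheta-\vartheta(P)|\ge\frac{\alpha\kappa_0}{C\beta}\,\mathcal E_{n,N}\Big)\ge\frac14.$$
*The pair $(X,c)$ may depend on $n$ and $N$, and it is known to the estimator.*

**Proof.** Let $m=\min\{n,N\}$, and choose $a,b\in\Xi$ with $d(a,b)=D$. An absolute constant $C_0\ge100$ is fixed in Step 2.

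*Step 1: the case $R_m\le C_0D\sqrt m$.* Here $\mathcal E_{n,N}\le2C_0D/\sqrt N$. Take $X=\{0\}$ and $c(0,\xi)=\kappa_0d(\xi,a)$. Then
$$\vartheta\big((1-u)\delta_a+u\delta_b\big)=\frac{\kappa_0D\beta u}{\beta u+\alpha(1-u)}-z_\lambda,$$
and the derivative in $u$ is at least $\kappa_0D\alpha/\beta$. By Pinsker's inequality, the laws of the samples for $u=\frac12$ and $u=\frac12+\frac1{8\sqrt N}$ are within total variation $\frac12$. Every test between them thus errs with probability at least $\frac14$ under one of the two, which proves the claim. From now on, assume $R_m>C_0D\sqrt m$.

*Step 2: two priors.* Take $s$ attaining $R_m$. Each of $s_1,\dots,s_m$ is at distance at least $D/2$ from $a$ or from $b$. Split the indices into two classes accordingly. By subadditivity, the expected supremum restricted to one class is at least $R_m/2$. We may assume this is the class far from $b$. Replace $s_0$ and all points of the other class by $a$. The change of $s_0$ costs at most $D\sqrt m$. For the new points and $T=T(s)$, we have $d(s_i,b)\ge D/2$ for $0\le i\le m$, and
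$$\mathbb E\,h_T(\epsilon)\ge0.4R_m,\qquad\mathbb E\,h_T(g)\le3R_m,\qquad T\subset[-D,D]^m.$$
The middle inequality is Lemma 3.1(ii).

Apply Proposition 3.2 with $W=\{h_T<0.3R_m\}$. Since $\operatorname{diam}T\le2R_m/C_0$, we can fix absolute constants $q$ and $C_0$ such that $\mathbb E\,h_{T'}(\epsilon)\le0.1R_m$. By the Efron–Stein inequality, $h_T(\epsilon)$ and $h_{T'}(\epsilon)$ have variance at most $mD^2\le10^{-4}R_m^2$. Chebyshev's inequality gives $\mu(W)\le0.01$, and
$$\mu(h_{T'}\le0.2R_m)\ge0.99,\qquad\nu(h_{T'}\ge0.3R_m)\ge0.97,\qquad\mathrm{TV}(\nu^q,\mu^q)\le0.03.\tag{4.4}$$

*Step 3: the problem.* Let $X=-\operatorname{conv}T'\subset T$, regarded as a subset of $\mathbb R^n$. For $x\in X$, put $x_0=0$ and $\bar x=\frac1{2m}\sum_{i=1}^mx_i$. Then $|x_i-\bar x|\le D$ for $0\le i\le m$. With $A=3\beta D/\alpha$, $\Gamma=8\beta/\alpha$ and $\gamma=\kappa_0/\Gamma$, define
$$c(x,\xi):=\gamma\max\Big\{-A,\ \max_{0\le i\le m}\,[x_i-\bar x-\Gamma d(\xi,s_i)]\Big\}.$$
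This cost is convex in $x$ and $\kappa_0$-Lipschitz in $\xi$. Since $x\in T$, we have $c(x,s_i)=\gamma(x_i-\bar x)$. Since $D-\Gamma D/2\le-A$, we have $c(x,b)=-\gamma A$.

Let $\tau=q\sqrt{m/(20N)}$, and for $z\in\{-1,1\}^m$ put
$$P_z:=\frac12\delta_b+\frac1{4m}\sum_{i=1}^m\big[(1+\tau z_i)\delta_{s_i}+(1-\tau z_i)\delta_{s_0}\big].$$
Under $P_z$, the conditional mean of $c_x/\gamma$ given $\xi\ne b$ is $y:=\tau\langle x,z\rangle/(2m)\in[-D,D]$. The number $y_0:=(\beta y-\alpha A)/(\alpha+\beta)$ lies in $[-A,-D]$. Thus $c_x-\gamma y_0$ is nonpositive at $b$ and nonnegative at every $s_i$. Its absolute value at these points is at most $\kappa_0D\le\theta$. Therefore
$$P_z\,l(c_x-\gamma y_0+z_\lambda)=\lambda+\frac\gamma2\big[\beta(y-y_0)-\alpha(A+y_0)\big]=\lambda.$$
So $\rho(x,P_z)=\gamma y_0-z_\lambda$. Minimizing over $X$ gives
$$\vartheta(P_z)=-z_\lambda-\frac{\gamma\alpha A}{\alpha+\beta}-\frac{\gamma\beta\tau}{2m(\alpha+\beta)}\,h_{T'}(z).$$
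The optimal values on the two events in (4.4) are thus separated by a gap of length at least
$$G:=\frac{\gamma\tau R_m}{40m}\ge\frac{\alpha\kappa_0}{C\beta}\,\mathcal E_{n,N}.$$

*Step 4: the data do not separate the priors.* Given $z$, take independent Poisson counts $U_i^\pm$ with means $5N(1\pm\tau z_i)/m$, and a count $U_b$ with mean $10N$. Place $U_i^+$ points at $s_i$ and $U_i^-$ points at $s_0$ for each $i$, place $U_b$ points at $b$, and order all points at random. The result is an iid sample from $P_z$ whose size is Poisson with mean $20N$.

The two laws of $(U_i^+,U_i^-)$, for $z_i=1$ and $z_i=-1$, have Hellinger affinity
$$\exp\Big(-\frac{5N}m\big(\sqrt{1+\tau}-\sqrt{1-\tau}\big)^2\Big)\ge e^{-q^2/2}.$$
Their total variation distance is therefore at most $(1-e^{-q^2})^{1/2}\le q$. Hence they can be written as $(1-q)Q_0+qQ_{1}$ and $(1-q)Q_0+qQ_{-1}$ for some distributions $Q_0,Q_{\pm1}$. Drawing the $i$th pair from $Q_{\tilde z_i}$ generates the whole sample from $\tilde z$ alone.

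The sample size is at least $N$ with a probability that exceeds $\frac12$ and does not depend on $z$. By (4.4),
$$\mathrm{TV}\Big(\int P_z^{\otimes N}d\mu(z),\ \int P_z^{\otimes N}d\nu(z)\Big)\le0.06.$$
Suppose that $\tilde\vartheta$ had error below $G/2$ with probability at least $\frac34$ for every $P_z$. It would then exceed the midpoint of the gap with probability at least $0.74$ under the first mixture and at most $0.28$ under the second. This is a contradiction. □

**Remark 4.1** For affine $l$ we have $\alpha\kappa_0/\beta=\Lambda=\kappa$. In this case the worst-case minimax error for a single distribution is $\kappa\mathcal E_{n,N}$ up to absolute constants, whatever the support. For piecewise affine losses, the order $w_N$ supplied by (1.1) cannot be improved when $n\ge N$.

### 4.1 Extension to curved loss functions

The restriction to piecewise affine losses in Theorem 4.2 cannot simply be dropped, because curvature changes the rate. Put
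$$\mathcal E'_{n,N}:=\min\{n/N,\ \mathcal E_{n,N}\}.$$
Terms of order $n/N$ are familiar from exp-concave learning [16]. The proof below combines Catoni's localization [7] with the volume argument of Blum and Kalai [3].

**Theorem 4.3** *Let Assumption 2.1 hold, and let $l$ be twice continuously differentiable with $l''>0$.*

*(i) There is a constant $C'$, depending only on $l,\lambda,\kappa,D$, such that for every $P$, with probability at least $1-\delta$,*
$$|\vartheta(P_N)-\vartheta(P)|\le C'\Big(\mathcal E'_{n,N}+\sqrt{\ln(2/\delta)/N}\Big).$$

*(ii) For $\Xi=[0,1]^k$ with the Euclidean metric and $k\ge3$, the conclusion of Theorem 4.2 holds with the threshold $(\mathcal E'_{n,N}+N^{-1/2})/C''$, where $C''$ depends only on $l,\lambda,\kappa,k$.*

**Proof.** Part (i). By Theorem 4.1, it suffices to prove the bound with $n/N$ in place of $\mathcal E'_{n,N}$. Shift $c$ so that $\vartheta(P)=0$, and put $B=\kappa D$. By (2.1), $|\rho(x,Q)-\rho(x,P)|\le B$ for all $Q$. We may therefore replace $X$ by the convex set $\{x\in X:\rho(x,P)\le3B\}$ without changing any $\vartheta(Q)$. Now $c$ takes values in $[z_\lambda-B,z_\lambda+4B]$. On this interval $l'$ and $l''$ are bounded above and bounded below by some $\chi>0$.

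Let $U(Q):=\inf_xQ\,l(c_x)-\lambda$. By the mean value theorem, $Q\,l(c_x)-\lambda$ equals $\rho(x,Q)$ times a bounded factor that is at least $\chi$. Hence $U(P)=0$ and $|\vartheta(Q)|\le|U(Q)|/\chi$. Also $\mathbb E\,U(P_N)\le0$. By McDiarmid's inequality, it remains to show that $\mathbb E\,U(P_N)\ge-C'n/N$.

Let $F(x):=P\,l(c_x)-\lambda\ge0$. By the Arzelà–Ascoli theorem, there are $x_j$ with $F(x_j)\to0$ such that $c_{x_j}$ converges uniformly to some $c_*$. Since $c$ is convex in $x$ and $l$ is increasing with $l''\ge\chi$,
$$0\le F\Big(\frac{x+x_j}2\Big)\le\frac{F(x)+F(x_j)}2-\frac\chi8P(c_x-c_{x_j})^2.$$
So $P(c_x-c_*)^2\le4F(x)/\chi$. The functions $\phi_x:=l(c_x)-l(c_*)$ are convex in $x$. For a constant $A$ depending only on $l,\lambda,B$, they satisfy
$$|\phi_x|\le A,\qquad P\phi_x=F(x),\qquad P\phi_x^2\le AF(x).$$
Let $u=1/(2A)$. The inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ gives $Pe^{-u\phi_x}\le e^{-uF(x)/2}$.

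Put $\hat F(x):=P_N\phi_x$ and $I(\Psi):=\ln\int_Xe^{-uN\Psi(x)}dx$, with Lebesgue measure on the affine hull of $X$. Jensen's inequality, applied first to the logarithm and then to the convex functional $I$, gives
$$\mathbb E\,I(\hat F)\le I(F/2)\le\mathbb E\,I(\hat F/2).$$
For any $x'\in X$, restrict the integral defining $I(\hat F)$ to $(X+x')/2$. Convexity of $\hat F$ gives
$$I(\hat F)\ge-n\ln2-\tfrac12uN\hat F(x')+I(\hat F/2).$$
Take the supremum over $x'$ and then expectations. Since $P\,l(c_*)=\lambda$, we obtain
$$\mathbb E\,U(P_N)=\mathbb E\inf_x\hat F(x)\ge-4A(\ln2)\,n/N.$$

Part (ii). It suffices to obtain each of the two terms of the threshold separately. For $c=\kappa d(\cdot,a)$, implicit differentiation shows that $u\mapsto\vartheta((1-u)\delta_a+u\delta_b)$ has a positive continuous derivative on $[0,1]$. Step 1 of the preceding proof then gives the term $N^{-1/2}$.

For the other term, let $m=\min\{n,N\}$ and $\eta=\min\{m^{-1/k},\,\eta_0\sqrt{m/N}\}$, with $\eta_0>0$ to be chosen. Equip the cube with the metric $\min\{d,\eta\}$. It contains $m+1$ points at mutual distance $\eta$, so $w_m\ge\eta/(4e)$ for this metric by Lemma 3.1. Apply Theorem 4.2 to this space with the identity loss and level zero. We obtain $X$ and $c$ for which estimating $\inf_xPc_x$ has error threshold $\kappa\eta\sqrt{m/N}/C$.

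Each $c_x$ is $\kappa$-Lipschitz for $d$ and has oscillation at most $\kappa\eta$. By (2.1) and a Taylor expansion of $l$ at $z_\lambda$,
$$\Big|\vartheta(P)+z_\lambda-\inf_xPc_x\Big|\le C'\eta^2\le C'\eta_0\,\eta\sqrt{m/N}\quad\text{for all }P.$$
For small $\eta_0$ this is at most half the threshold, so the other half is a threshold for estimating $\vartheta(P)$. By (1.3), $\eta\sqrt{m/N}\asymp\mathcal E'_{n,N}$. □

## 5 Application in portfolio optimization

Consider $n$ instruments whose payoffs $G_i(\xi)$ may depend nonlinearly on risk factors $\xi\in[0,1]^k$, $k\ge3$, and let $c(x,\xi)=-\sum_ix_iG_i(\xi)$. Let $X$ be a bounded convex set of portfolios whose total payoff is $\kappa$-Lipschitz. Only this net sensitivity enters our bounds, so large offsetting positions do not widen the confidence interval.

The table lists the order of our bound on $|\vartheta(P_N)-\vartheta(P)|$ at a fixed confidence level, for the two kinds of loss function used in the experiments of [14].

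| Number of instruments | Bound from (1.1) | Piecewise affine $l$ | Exponential $l$ |
|---|---|---|---|
| $n\le N^{1/2}$ | $N^{-1/k}$ | $n^{1/2-1/k}N^{-1/2}$ | $N^{-1/2}$ |
| $N^{1/2}\le n\le N^{k/(k+2)}$ | $N^{-1/k}$ | $n^{1/2-1/k}N^{-1/2}$ | $n/N$ |
| $N^{k/(k+2)}\le n\le N$ | $N^{-1/k}$ | $n^{1/2-1/k}N^{-1/2}$ | $n^{1/2-1/k}N^{-1/2}$ |
| $n\ge N$ | $N^{-1/k}$ | $N^{-1/k}$ | $N^{-1/k}$ |

A particular portfolio problem may be easier than the table indicates. By Theorems 4.2 and 4.3, however, no entry in the last two columns can be improved under Assumption 2.1 alone, by any choice of ambiguity set or by any other estimator.
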